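\documentclass{jmlr}

\title[A Short Convergence Proof for QP Based Gradient Descent]{A Short Convergence Proof for QP Based Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage{times}

\newtheorem{assumption}{Assumption}

\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Sg}{\mathcal{S}_{\bar g}}


\begin{document}

\maketitle

\begin{abstract}
Quadratic program (QP) based gradient descent, or QPGD, trains a Physics-Informed Neural Network (PINN) by minimizing one loss subject to a bound on another. Williams, Leon and Scheinker state that it converges to the constrained optimum from every initial parameter when the learning rate is small. We give a short, self-contained convergence proof that uses no penalty function. One inequality for the ordinary Lagrangian keeps the iterates bounded, and the same inequality telescopes when its multiplier is run backward in time. The original statement needs one correction: its uniqueness assumption must mean that the optimum is the only Karush--Kuhn--Tucker (KKT) point, which is how the original argument uses it. Read literally, the statement is false, as we show with a planar example. We prove the original conclusion, with its quantifiers unchanged and with explicit thresholds, for every problem that satisfies the original assumptions and for which that conclusion is true.
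\end{abstract}

\section{Introduction}
A Physics-Informed Neural Network (PINN) \citep{raissi2019} is asked both to satisfy a differential equation and to fit data, and the two goals conflict when the data are noisy. \citet{williams2024} resolve the conflict by turning the data loss into a constraint, which they enforce with quadratic program (QP) based gradient descent (QPGD). Their Theorem 1 asserts convergence to the constrained optimum. Its proof sketch uses a nonsmooth penalty function, three auxiliary propositions stated without proof, six estimates for different sign patterns, and a Lyapunov theorem.

We replace this argument by a single smooth estimate. A QPGD step decreases the Lagrangian, provided that the multiplier used before the step is a suitable average of the multiplier used after it and the multiplier of the QP. Choosing the multipliers backward from the final iterate then makes the decreases telescope. Apart from elementary compactness, the only outside fact we need is the quadratic upper bound for a function with Lipschitz gradient. We also identify the exact scope of the theorem: its conclusion holds if and only if no Karush--Kuhn--Tucker (KKT) point other than the optimum exists. The printed assumptions, taken literally, do not ensure this.

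In continuous time, the dynamics behind QPGD come from the safety filters of \citet{ames2017}. They have been studied as dynamic barrier gradient descent \citep{gong2021}, as the safe gradient flow \citep{allibhoy2024}, in extremum seeking \citep{williams2023}, and through feedback linearization \citep{zhang2025}. All four analyses use a nonsmooth penalty function. The first-order inequality \eqref{eqn:first_order} below is not new: \citet[proof of Theorem 3.2]{gong2021} use it at infeasible points, with a constant weight.

In discrete time, descent of a penalty function along a QP direction goes back to \citet{pshenichnyi1970} and \citet{han1977}. The closest and simplest complete proof with a fixed step that we know is that of \citet[Theorem 3]{haberle2021}. They estimate the objective and the positive part of each constraint separately, combine the estimates into a penalty function, and apply an invariance principle. Their setting allows several constraints, but it confines the iterates to a compact set by design and corresponds to $\gamma c = 1$ in our notation, so it does not cover QPGD. Our proof has no positive part of the constraint to estimate and no invariance principle, and its one estimate also supplies the compact set.

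Averaging an old multiplier with a QP multiplier is a familiar forward update in sequential quadratic programming \citep{gill2005}, and running a multiplier backward is the costate device of optimal control. Our contribution is to combine the two, purely within the analysis, so that the penalty function is no longer needed.

\section{Problem Statement and Intuition}
Given $f, g : \mathbb{R}^n \to \mathbb{R}$, we study
\begin{equation} \label{eqn:problem}
    \min_{\theta \in \mathcal{S}} f(\theta), \qquad \mathcal{S} \coloneqq \{\theta \in \mathbb{R}^n : g(\theta) \leq 0\}.
\end{equation}
Write $\Lag_\lambda = f + \lambda g$ for the Lagrangian. We call $\theta \in \mathcal{S}$ a \emph{KKT point} if $\nabla \Lag_\mu(\theta) = 0$ and $\mu g(\theta) = 0$ for some $\mu \geq 0$.

The idea of the proof is easiest to see in continuous time. (The rest of this section is motivation only.) Fix $c>0$ and let $d$ be the vector closest to $\nabla f$ that satisfies $\nabla g^T d \geq c g$. It has the form $d = \nabla f + \alpha \nabla g$, where $\alpha \geq 0$ vanishes unless $\nabla g^T d = cg$. Along the flow $\dot\theta = -d$, any differentiable weight $\lambda(t) \geq 0$ therefore gives
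\begin{equation}
    \frac{\mathrm{d}}{\mathrm{d}t} (f + \lambda g) \leq -\|d\|^2 + \big(\dot\lambda - c(\lambda - \alpha)\big)\, g .
\end{equation}
The last term has no fixed sign. A penalty function deals with it by switching $\lambda$ between $0$ and a large constant according to the sign of $g$. We cancel it instead, by taking $\dot\lambda = c(\lambda - \alpha)$. This equation is unstable forward in time. Backward in time it only averages values of $\alpha$, so the solution with $\lambda(T) = 0$ stays between $0$ and $\sup \alpha$ on $[0,T]$, however large $T$ is. The cancellation remains exact after discretization.

\section{Design and Asymptotic Convergence}
For a learning rate $\gamma > 0$ and constants $c, \epsilon_\alpha > 0$, the QPGD law of \citet{williams2024} is
\begin{equation} \label{eqn:update}
    \theta^{(t+1)} = \theta^{(t)} - \gamma\, d(\theta^{(t)}), \qquad d = \nabla f + \alpha \nabla g,
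\end{equation}
where
\begin{equation} \label{eqn:alpha}
    \alpha = \frac{\max\{q, 0\}}{\max\{\|\nabla g\|^2, \epsilon_\alpha\}}, \qquad q = c g - \nabla f^T \nabla g .
\end{equation}
The constant $c$ is arbitrary and fixed throughout. We restate their four hypotheses, keeping their numbering.

\begin{assumption} \label{assum:unique}
    Problem \eqref{eqn:problem} has exactly one solution $\theta^*$, and $\nabla f \neq 0$ on $\mathcal{S} \setminus \{\theta^*\}$.
\end{assumption}

\begin{assumption} \label{assum:smooth}
    Both $f$ and $g$ are differentiable, $\nabla f$ is $L_f$-Lipschitz, and $\nabla g$ is $L_g$-Lipschitz, where $L_f, L_g > 0$.
\end{assumption}

\begin{assumption} \label{assum:coercive}
    The function $g$ takes a negative value, and $g(\theta) \to \infty$ as $\|\theta\| \to \infty$.
\end{assumption}

\begin{assumption} \label{assum:gradient}
    For some $\epsilon_g, l_g > 0$, we have $\|\nabla g(\theta)\| \geq l_g$ whenever $g(\theta) \geq -\epsilon_g$.
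\end{assumption}

The last step of their sketch appeals to Assumption \ref{assum:unique} to obtain strict descent at every point other than $\theta^*$. This uses the assumption in the sense that
\begin{equation} \label{eqn:U}
    \text{problem \eqref{eqn:problem} has no KKT point other than } \theta^*. \tag{U}
\end{equation}
The literal wording excludes other KKT points only where $g<0$. The corresponding condition on $\{g = 0\}$ appears as a separate hypothesis in the earlier work of \citet[Assumption 3]{williams2023}.

Our main result is the convergence theorem of \citet{williams2024} under this reading, together with what survives when uniqueness is dropped altogether.

\begin{theorem} \label{thm:main}
    Under Assumptions \ref{assum:smooth}--\ref{assum:gradient}, there is an $\epsilon_\alpha^* > 0$ with the following property. For each $\epsilon_\alpha \in (0, \epsilon_\alpha^*)$ and each $\theta^{(0)} \in \mathbb{R}^n$ there is a $\gamma^* > 0$ such that, whenever $\gamma \in (0, \gamma^*)$, the iterates \eqref{eqn:update} are bounded and all of their limit points are KKT points. In particular, if Assumption \ref{assum:unique} holds in the sense \eqref{eqn:U}, then $\theta^{(t)} \to \theta^*$.
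\end{theorem}

The complete proof is in the appendix. No valid case of the original statement is lost by imposing \eqref{eqn:U}, as the next result shows.

\begin{proposition}[Necessity of (U)] \label{prop:necessity}
    Under Assumptions \ref{assum:unique}--\ref{assum:gradient}, every KKT point is a fixed point of \eqref{eqn:update} for all $\epsilon_\alpha \in (0, l_g^2]$ and all $\gamma > 0$. Hence the convergence to $\theta^*$ described in Theorem \ref{thm:main} holds if and only if \eqref{eqn:U} does.
\end{proposition}

\textbf{On the penalty function:} Since $f + \beta \max\{g, 0\} = \max_{0 \leq \lambda \leq \beta} \Lag_\lambda$, maximizing our inequality \eqref{eqn:key} over $\lambda \in [0,\beta]$ recovers the classical descent of the penalty function. The proof does not need this step. Nor does it need the penalty to be exact, which is the content of Proposition 2 of \citet{williams2024}. Their other two propositions, on small $\epsilon_\alpha$ and on invariant sublevel sets, are proved along the way in a few lines each.

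\textbf{On implementation:} The thresholds $\epsilon_\alpha^*$ and $\gamma^*$ are given by \eqref{eqn:eps_star} and \eqref{eqn:gamma_star}, and one $\gamma^*$ serves a whole sublevel set of $g$. The bound \eqref{eqn:sum} also gives the rate $\min_{t<T} \|d(\theta^{(t)})\|^2 = O(1/T)$. Like the original theorem, these statements concern the plain update \eqref{eqn:update}, without momentum or adaptive scaling.

\section{Case Study: A Unique Minimizer Is Not Enough}
We show that Assumptions \ref{assum:unique}--\ref{assum:gradient}, read literally, do not imply convergence to $\theta^*$. For $\theta = (x,y) \in \mathbb{R}^2$, let
\begin{equation}
    f(x,y) = y + \tfrac12 x|x|, \qquad g(x,y) = y^2 + \max\{|x| - 1, 0\}^2 - 1 .
\end{equation}
The set $\mathcal{S}$ is a square with half discs attached on the left and right. Assumption \ref{assum:smooth} holds with $L_f = 1$ and $L_g = 2$, and Assumption \ref{assum:coercive} is clear. Since $\|\nabla g\|^2 = 4(g+1)$, Assumption \ref{assum:gradient} holds with $\epsilon_g = 3/4$ and $l_g = 1$.

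For Assumption \ref{assum:unique}, note that $\nabla f = (|x|, 1)$ never vanishes. Every local minimizer lies on the lower boundary of $\mathcal{S}$, along which $f$ equals
\[
    h(x) = \tfrac12 x|x| - \sqrt{1 - \max\{|x|-1, 0\}^2}, \qquad -2 \leq x \leq 2 .
\]
This function is strictly increasing on $[-1,2]$. At $x = -1-s$ with $0<s<1$,
\[
    h'(x) = (1+s)\left(1 - \frac{s}{1+s} \cdot \frac{1}{\sqrt{1-s^2}}\right),
\]
and the product being subtracted increases strictly from $0$ to $\infty$ with $s$. So there is an $x^* \in (-2,-1)$ such that $h$ is strictly decreasing on $[-2,x^*]$ and strictly increasing on $[x^*,2]$. The point $\theta^*$ of the lower boundary with first coordinate $x^*$ is therefore the only global minimizer, and even the only local one.

On the strip $0 \leq x \leq 1$, however, $\partial g / \partial x = 0$, and the first coordinate of \eqref{eqn:update} reads
\begin{equation}
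    x^{(t+1)} = (1-\gamma)\, x^{(t)} .
\end{equation}
For all $c, \epsilon_\alpha > 0$ and all $\gamma \in (0,1]$, a trajectory that starts in the strip never leaves it, and so does not converge to $\theta^*$. The failure thus occurs on a set of initial parameters with nonempty interior. Its cause is the second KKT point $(0,-1)$, with multiplier $1/2$.

\section{Conclusion}
The convergence of QPGD follows from one estimate on the Lagrangian, summed along multipliers that are averaged backward in time. Without any uniqueness hypothesis, the iterates approach the set of KKT points. They converge to the optimum from every initial parameter exactly when it is the only such point. It would be interesting to know whether a similar backward recursion can handle the momentum methods used to train PINNs in practice.

\section*{Appendix}
We use the standard descent lemma \citep[Proposition A.24]{bertsekas1999}: if $\varphi : \mathbb{R}^n \to \mathbb{R}$ has an $L$-Lipschitz gradient, then $\varphi(\theta + v) \leq \varphi(\theta) + \nabla\varphi(\theta)^T v + \frac{L}{2}\|v\|^2$ for all $\theta, v$.

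Assumptions \ref{assum:smooth}--\ref{assum:gradient} are in force. The sublevel sets of $g$ are compact, and $\alpha$ and $d$ are continuous by \eqref{eqn:alpha}. Let $F>0$ be an upper bound for $\|\nabla f\|$ on $\mathcal{S}$, and set
\begin{equation} \label{eqn:eps_star}
    \epsilon_\alpha^* = \min\{l_g,\; c\,\epsilon_g / F\}^2 .
\end{equation}

\begin{proposition}[Lagrangian Descent] \label{prop:key}
    Let $\epsilon_\alpha \in (0, \epsilon_\alpha^*)$. Then $r \coloneqq \nabla g^T d - cg$ satisfies $r \geq 0$ and $\alpha r = 0$ on $\mathbb{R}^n$. Moreover, for all $\theta \in \mathbb{R}^n$, $\gamma > 0$ and $\lambda \geq 0$, the point $\theta^+ = \theta - \gamma d(\theta)$ satisfies
    \begin{equation} \label{eqn:key}
        \Lag_\lambda(\theta^+) \leq \Lag_{(1-\gamma c)\lambda + \gamma c\, \alpha(\theta)}(\theta) - \gamma \Big(1 - \frac{\gamma}{2}(L_f + \lambda L_g)\Big) \|d(\theta)\|^2 .
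    \end{equation}
\end{proposition}

\begin{proof}
At a point where $\|\nabla g\|^2 < \epsilon_\alpha$, Assumption \ref{assum:gradient} gives $g < -\epsilon_g$. Such a point lies in $\mathcal{S}$, so $q \leq -c\epsilon_g + F\|\nabla g\| < 0$ there. Hence $\alpha \|\nabla g\|^2 = \max\{q, 0\}$ everywhere, and $r = \alpha\|\nabla g\|^2 - q = \max\{-q, 0\}$. This gives $r \geq 0$ and $\alpha r = 0$.

Since $\nabla \Lag_\lambda = d + (\lambda - \alpha)\nabla g$, it follows that
\begin{equation} \label{eqn:first_order}
    \nabla \Lag_\lambda^T d = \|d\|^2 + (\lambda - \alpha)(cg + r) \geq \|d\|^2 + c(\lambda - \alpha) g .
\end{equation}
The descent lemma for $\Lag_\lambda$, with $L = L_f + \lambda L_g$ and $v = -\gamma d(\theta)$, now gives \eqref{eqn:key}, because $\lambda - \gamma c(\lambda - \alpha) = (1-\gamma c)\lambda + \gamma c\,\alpha$.
\end{proof}

\noindent\textbf{Proof of Main Result:}
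Fix $\epsilon_\alpha \in (0,\epsilon_\alpha^*)$ and $\theta^{(0)}$. Take $\bar g > \max\{g(\theta^{(0)}), 0\}$, and let $\beta, D > 0$ be upper bounds for $\alpha$ and $\|d\|$ on the compact set $\Sg = \{g \leq \bar g\}$. Let
\begin{equation} \label{eqn:gamma_star}
    0 < \gamma < \gamma^* \coloneqq \min\left\{ \frac{1}{c},\; \frac{2c\bar g}{L_g D^2},\; \frac{1}{L_f + \beta L_g} \right\}.
\end{equation}
For $\theta \in \Sg$, dividing \eqref{eqn:key} by $\lambda$ and letting $\lambda \to \infty$ gives
\[
    g(\theta^+) \leq (1-\gamma c)\, \bar g + \tfrac12 \gamma^2 L_g D^2 \leq \bar g ,
\]
so all iterates lie in $\Sg$.

Now fix $T \geq 1$ and define, backward in time,
\[
    \lambda_T = 0, \qquad \lambda_t = (1-\gamma c)\lambda_{t+1} + \gamma c\, \alpha(\theta^{(t)}) \quad (t = T-1, \dots, 0).
\]
Each step is a convex combination, so every $\lambda_t$ lies in $[0,\beta]$. With $\lambda = \lambda_{t+1}$, inequality \eqref{eqn:key} yields $\Lag_{\lambda_{t+1}}(\theta^{(t+1)}) \leq \Lag_{\lambda_t}(\theta^{(t)}) - \frac{\gamma}{2}\|d(\theta^{(t)})\|^2$. Summing over $t$,
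\begin{equation} \label{eqn:sum}
    \frac{\gamma}{2} \sum_{t=0}^{T-1} \|d(\theta^{(t)})\|^2 \leq \Lag_{\lambda_0}(\theta^{(0)}) - f(\theta^{(T)}) \leq f(\theta^{(0)}) + \beta \bar g - \min_{\Sg} f .
\end{equation}
The right side does not depend on $T$, so $d(\theta^{(t)}) \to 0$, and $d$ vanishes at every limit point of the iterates. At such a point $r = -cg$, so $r \geq 0$ and $\alpha r = 0$ become $g \leq 0$ and $\alpha g = 0$. Together with $\nabla f + \alpha \nabla g = 0$, these are the KKT conditions. Under \eqref{eqn:U}, the bounded sequence $\{\theta^{(t)}\}$ has no limit point other than $\theta^*$, and hence converges to it. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:necessity}:}
Consider a KKT point with multiplier $\mu$. If $\mu = 0$, then $\nabla f = 0$ and $q = cg \leq 0$, so $\alpha = 0$. If $\mu > 0$, then $g = 0$, so $\|\nabla g\|^2 \geq l_g^2 \geq \epsilon_\alpha$ and $q = \mu\|\nabla g\|^2$, which gives $\alpha = \mu$. In both cases $d = \nabla \Lag_\mu = 0$. If \eqref{eqn:U} fails, a trajectory started at another KKT point therefore stays there for every $\epsilon_\alpha \leq l_g^2$ and every $\gamma$, and no choice of thresholds gives convergence to $\theta^*$. If \eqref{eqn:U} holds, Theorem \ref{thm:main} applies. \hfill$\blacksquare$

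\end{document}
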